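# Censorship as a Public Good: On-Chain Auctions When Every Proposer Can Be Bought

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent proposers are meant to protect on-chain auctions by placing would-be censors in a prisoner's dilemma. Proposers who can sign binding contracts escape the dilemma. We ask how much a seller who does not know the value of her good can keep when validators, builders and bidders may sign any contract about the contents of blocks. We assume that consensus is secure and that each round's proposers are unpredictable. Each of $N$ equally staked validators is, privately and independently with probability $\eta$, out of reach until it is drawn. For a good that validators can resell at a price they know, the least worst-case share of the value that an $m$-round auction loses is
$$(1+o(1))\,\sqrt{(m-1)!}\,\left(\frac{(1-\eta)\ln N}{\eta N}\right)^{(m-1)/2}.$$
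This holds for fixed $m$ and $\eta\in(0,1)$ as $N\to\infty$, with any number $k=o(N)$ of concurrent proposers. One round loses everything, and two lose almost nothing. If a fixed share $\beta$ of the stake is always within reach, the loss tends to $\beta^{m-1}$.

The lower bound covers all finite randomized contracts that deal only with the drawn proposers, anonymously and without private messages. The upper bound holds in every equilibrium of an ascending auction that pays a premium for raising the price. It extends, with explicit error terms, to unequal stakes and to private values with resale.

## 1. Introduction

An on-chain auction sees only the bids that proposers let through. Fox, Pai and Resnick (2023) showed what this does to a second-price auction. One bidder pays the proposer to drop the other bids. His rivals barely defend themselves, because each one's tip protects them all. In their analysis, a longer auction helps only if blocks outnumber bidders. They recommend instead $k$ concurrent proposers and conditional tips: a bid pays a large tip $T$ to a sole includer and a small tip $t$ to each of several. Censoring it then costs $kT$.

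This remedy needs proposers who decide separately. Suppose the briber offers each of them a little more than $t$, in a contract that binds only if all $k$ sign. A proposer who refuses releases the others and earns $t$. So all sign, and censorship costs about $kt$. A chain that hosts auctions can also host such contracts, and a builder can offer them to the whole validator set in advance. We ask whether a large validator set protects an auction at all once this is allowed, and how long the auction must last.

We put no bound on the size of a cartel, and we assume no validator honest about what it includes. We do assume that every proposed block is recorded and that nobody knows a round's proposers before that round. The only obstacle to bargaining is that each validator may be *absent*: with probability $\eta$, unknown to the others, it answers no offer until it is drawn. Once drawn, it can be bought like anyone else.

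Our main result, Theorem 1, determines the seller's optimal worst-case loss, including its leading constant, when stakes are equal and validators can resell the good at a price they know. With one round she can guarantee nothing, however many proposers it has. With two rounds she loses a share of order $\sqrt{\ln N/N}$, and each further round contributes another such factor. Concurrency does not appear in the answer. What matters is how many times the proposers are drawn afresh.

The auction that achieves this is simple. With two rounds, the first proposer names a price and earns a small fraction of it. The second may take the good at that price. Suppressing the price therefore benefits the second proposer, who could be anyone. Together the validators would pay a lot for it, but a validator who contributes nothing keeps its chance of being drawn. An organizer cannot tell such a free rider from an absent validator. The public good problem that disarms the bidders in Fox, Pai and Resnick now falls on the censor.

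The same argument gives an upper bound for unequal stakes, in terms of their Herfindahl index, and for private values when a proposer can resell to truthful bidders. With $n$ uniformly distributed bidders, two blocks lose an additional $O(n^{-1/2})$. Thus the number of blocks need not grow with the number of bidders.

## 2. Related Literature

Fox, Pai and Resnick (2023) leave open what happens with common values, and when the right to collude is itself sold. Our model allows both. Later economic analyses of multiple proposers include Wadhwa et al. (2025), Stouka, Ma and Thiery (2025), Berger et al. (2025) and Saraf et al. (2026). They study an outside briber facing proposers who decide separately. Saraf et al. note that colluding proposers typically act as a single one. Garimidi, Neu and Resnick (2025) and Alpos et al. (2026) give protocol-level designs for censorship-resistant auctions. We know of no earlier revenue guarantee that allows binding contracts among all validators.

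Closest to our one-round result is Liu et al. (2026). They show that a seller facing one monopolist intermediary does no better than a posted price. Chung and Shi (2023) and Ganesh, Thomas and Weinberg (2024) prove related impossibilities for fee mechanisms. Our one-round case is a variant of this collapse. The new content of this paper concerns two or more rounds.

Several ingredients are borrowed. The free-riding argument is that of Grossman and Hart (1980) for takeovers. Our insiders resemble the large shareholder of Shleifer and Vishny (1986). Bagnoli and Lipman (1988) overcome free riding by making every agent pivotal, and Segal (1999) uses noise of the kind we assume to restore it. The scale $1/\sqrt N$ is familiar from Mailath and Postlewaite (1990) and Al-Najjar and Smorodinsky (2000).

Premiums for driving up the price are old (Goeree and Offerman, 2004), as is checking an announcement by a later challenge (Moore and Repullo, 1988). The comparison between a fee now and a stake-weighted chance of a larger one later comes from work on timelock bribery (Winzer, Herd and Faust, 2019; Nadahalli, Khabbazian and Wattenhofer, 2021).

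## 3. Formalizing the Chain

The chain has $N$ keys of equal stake. A validator $a$ owns a share $s_a$ of the keys. An auction lasts $m$ rounds. At the start of round $j$, $k$ keys are drawn uniformly from those not yet drawn, where $mk\le N$. They fill the *seats* $(j,1),\dots,(j,k)$, which write their blocks simultaneously. Every block is recorded. Given the earlier draws, each draw is independent of everything that happened, or was known to anyone, before it.

**Definition 1 (Contract).** The seller's contract has a finite set of possible blocks. As functions of the blocks written and of its own random coins, it determines:

1. after each round, a public announcement from a finite set;
2. at the end, which seat receives the good, if any, and a payment of either sign from each seat.

The payments sum to the seller's revenue, $\mathrm{Rev}$. There is an empty block, and a seat that writes it is never charged.

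A block may hold many bids and tips under any names. We book them all to its seat, and treat the question of who really pays as a side agreement. The announcements comprise all that is publicly visible about the blocks, so bids may be open or sealed. The definition excludes contracts that message a seat privately, look at who owns it, or deal with validators who were not drawn.

**Definition 2 (Absence).** A known set of validators, with total stake $\beta<1$, are *insiders*. The rest are *outsiders*. Each outsider $a$ is *absent*, written $\omega_a=1$, with probability $\eta\in(0,1]$, independently of everything else. Nobody else observes $\omega_a$. An absent validator takes no action until it is first drawn, and is unrestricted afterwards.

## 4. Modelling the Auction

The seller has one good, which is worth nothing to her. Demand is summarized by three random variables, independent of draws and absences, with any joint distribution and finite means:

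- $V\in\{1,\dots,\bar V\}$ is an appraisal that a validator can learn once it is drawn.
- $R\ge 0$ is an amount that a validator who has signed nothing can get for the good, by use or by resale.
- $W\ge R$ bounds everyone's value for the good.

We do not fix a bargaining protocol.

**Definition 3 (Market).** A market is any game among the validators and any other parties that determines the blocks and side payments, subject to three conditions.

1. Payoffs are quasilinear and sum to at most $W-\mathrm{Rev}$.
2. A party who is not a validator can secure payoff $0$.
3. A validator can *hold out*. It then stays silent until first drawn, signs nothing, writes its own blocks, and keeps what the contract gives its seats. Until it is drawn, a silent outsider looks the same to the others as an absent one.

An *equilibrium* is a Bayes–Nash equilibrium of a market. Markets include games in which a bidder bribes each proposer, a proposer auctions its block, or a cartel buys keys in advance and commits to punishing those who refuse. In each case a proposer must remain free to bid for itself.

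Define the *slack* of a market as
$$\Delta=\mathbb E[W-V]+m\,\mathbb E[(V-R)^+]\ \ge 0 .$$

**Example 1 (Liquid good).** A market is *liquid with value $v$* if $V=R=W=v$. Think of collateral that can be sold elsewhere at a price that the market knows and the contract does not. Here $\Delta=0$.

**Example 2 (Private values).** There are $n\ge2$ bidders with values independent and uniform on $[0,V]$, and any number of colluding bidders with values at most $V$. A holdout can resell by a second-price auction in which the $n$ bidders bid truthfully. Take $W=V$ and let $R$ be the second-highest of the $n$ values. Then $\Delta=2m\,\mathbb E[V]/(n+1)$.

**Definition 4 (Loss).** The loss $L$ of a contract is the supremum of $1-\mathbb E[\mathrm{Rev}]/v$ over all $v\in\{1,\dots,\bar V\}$, all liquid markets with value $v$, and all their equilibria. The *optimal loss* is $\Lambda=\sup_{\bar V}\inf L$, where the infimum is over contracts.

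The contract may depend on $\bar V$ and on the parameters of the chain, but not on $v$.

## 5. Results

**Theorem 1.** *Let each validator own one key. Fix $m$, $\eta$ and $\beta$.*

*(a) If $m=1$, then $\Lambda=1$ for all $N$ and $k$.*

*(b) If $\beta=0$ and $\eta<1$, then as $N\to\infty$ with $k=o(N)$,*
$$\Lambda=(1+o(1))\,\sqrt{(m-1)!}\,\left(\frac{(1-\eta)\ln N}{\eta N}\right)^{(m-1)/2}.$$

*(c) If $\beta>0$, then $\Lambda\ge\beta^{m-1}$, and $\Lambda\to\beta^{m-1}$ as $N\to\infty$ with $k=o(N)$ and $\beta N$ an integer.*

This section gives the lower bounds, and Section 6 the upper bounds. Appendix A.4 combines them. Throughout this section each validator owns one key.

### 5.1 What a Cartel Can Afford

Fix a contract and a value $v$. The payoff of a seat is $v$ if it gets the good, less its payment. A *plan* $\pi$ gives each seat an independent mixed strategy for choosing its block from the earlier announcements.

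For a plan $\pi$ and a seat $\sigma$ in round $j$, consider the following finite zero-sum game. The rounds before $j$ follow $\pi$. Seat $\sigma$ chooses its strategy to maximize its expected payoff. An opponent chooses the strategies of all other seats in rounds $j,\dots,m$ to minimize it. The value of this game is the *holdout value* $h_\sigma(\pi)$. It is nonnegative, thanks to the empty block, and depends only on the first $j-1$ rounds of $\pi$.

A seat plays *securely at $v$* if it uses an optimal strategy in this game. It then earns at least its holdout value, whatever strategies the other seats of its own and later rounds use. Working round by round, fix a plan $\pi^v$ in which every seat plays securely at $v$.

Let $U(\pi)$ be the seats' total expected payoff and let $K(\pi)=\sum_\sigma h_\sigma(\pi)$, both at value $v$. Thus $U(\pi^v)\ge K(\pi^v)$. Finally, let $Z$ be the number of absent validators divided by $\eta N$, so that $\mathbb E[Z]=1-\beta$.

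**Lemma 1.** *Let $\pi$ be a plan and $A$ an event determined by $Z$. Put $\mu=\mathbb P(A)$ and $z=\mathbb E[Z\mathbf 1_A]$. If*
$$\mu U(\pi)+(1-\mu)U(\pi^v)\ \ge\ zK(\pi)+(1-z)K(\pi^v),\tag{1}$$
*then some liquid market with value $v$ has an equilibrium in which the blocks follow $\pi$ on $A$ and $\pi^v$ otherwise.*

The left side of (1) is the income of an organizer who buys every seat. The right side is what it must pay the validators. It gains by choosing an event on which few validators are missing, since then $z<\mu$.

### 5.2 One Round

When $m=1$, holdout values do not depend on the plan. By Lemma 1, the organizer can then run any plan that earns as much as $\pi^v$, including one that imitates a market in which the good is nearly worthless. The seller in effect faces a single informed buyer, whatever $k$ is. Theorem 1(a) is the case $m=1$ of the next proposition.

### 5.3 Two or More Rounds

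With more rounds, imitating a low value can raise the holdout values of later seats and make the cartel unaffordable. But if they rise too fast, the organizer imitates for a few rounds and then collects them itself. This limits what any contract can gain from a round.

**Proposition 1.** *For $j=2,\dots,m$, let $\theta_j\in(0,1]$ and let $A_j$ be an event determined by $Z$ with $\mathbb E[Z\mid A_j]\le1-\theta_j$. Put $Q_1=1$ and $Q_j=1+Q_{j-1}/\theta_j$. If $\mathbb P(A_j)(Q_j-Q_{j-1})\ge1$ for all these $j$, then*
$$\Lambda\ \ge\ \frac1{1+(1-\beta)(Q_m-1)} .$$
*Even if the value is known to be either $w$ or $2w$, every contract loses at least a third of this bound.*

## 6. Restoring Censorship Resistance

### 6.1 An Auction with Premiums

Fix rates $0<\varepsilon_1<\dots<\varepsilon_m=1$ and write $\rho_j=\varepsilon_j/\varepsilon_{j+1}$. The *premium auction* uses only the first seat of each round.

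1. The price is public and starts at $p_0=0$.
2. In round $j$ the seat may raise it to any integer $p_j\le\bar V$. It becomes the high bidder and earns $\varepsilon_j(p_j-p_{j-1})$, which it keeps even if outbid. Otherwise $p_j=p_{j-1}$.
3. After round $m$ the high bidder, if there is one, pays $p_m$ and receives the good.

Stakes are now arbitrary. Let $Z_j$ be the number of keys owned by absent validators with no seat in rounds $1,\dots,j$, divided by $\eta(N-jk)$.

**Proposition 2.** *For every $\gamma>0$, in every equilibrium of every market, the premium auction satisfies*
$$\mathbb E[V-\mathrm{Rev}]\ \le\ \Big(\varepsilon_1+\frac1\gamma\sum_{j=1}^{m-1}\varepsilon_{j+1}\,\mathbb E\big[(1-\rho_j+\gamma-Z_j)^+\big]\Big)\mathbb E[V]+\frac\Delta\gamma .$$

*Proof.* Let $d_j=(V-p_j)^+$ be the underpricing after round $j$. Sums over $j$ run from $1$ to $m-1$. Summation by parts gives $\mathrm{Rev}=\sum_j(\varepsilon_{j+1}-\varepsilon_j)p_j$. Since $p_j\ge V-d_j$,
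$$V-\mathrm{Rev}\ \le\ \varepsilon_1V+\sum_j\varepsilon_{j+1}(1-\rho_j)d_j.\tag{2}$$

We compare this with what the validators can secure one at a time. Let validator $a$ deviate as follows. It holds out. If it is first drawn in round $i$, has the first seat, and sees $p_{i-1}<V$, it raises the price to $V$. All its other blocks are empty. Let $F_{a,i}$ be the event that $a$ has seat $(i,1)$ and no seat in an earlier round. The deviation pays at least
$$\sum_{i=1}^m\mathbf 1_{F_{a,i}}\big(\varepsilon_id_{i-1}-(V-R)^+\big).$$
Take expectations and sum over $a$. The events $F_{a,i}$ depend only on the draws, and for fixed $i$ they are disjoint. So the negative terms total at most $m\,\mathbb E[(V-R)^+]$. The positive terms with $i=1$ total $\varepsilon_1\mathbb E[V]$.

For $i=j+1$, drop the insiders' positive terms and let $a$ be an outsider. Let $G_a$ be the event that $a$ has no seat in rounds $1,\dots,j$. On $G_a$, it gets seat $(j+1,1)$ with probability $s_aN/(N-jk)$, whatever has happened before. Moreover, until $a$ is drawn, play under the deviation has the same law as equilibrium play given $\omega_a=1$. Hence
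$$\mathbb E_{\rm dev}\big[d_j\mathbf 1_{F_{a,j+1}}\big]=\frac{s_aN}{N-jk}\cdot\frac{\mathbb E[d_j\,\omega_a\mathbf 1_{G_a}]}{\eta},$$
where the expectation on the right is taken in equilibrium. These terms sum over outsiders to $\mathbb E[d_jZ_j]$.

In equilibrium each validator earns at least its deviation payoff, and every other party earns at least $0$. Therefore
$$\mathbb E[W-\mathrm{Rev}]\ \ge\ \varepsilon_1\mathbb E[V]+\sum_j\varepsilon_{j+1}\mathbb E[d_jZ_j]-m\,\mathbb E[(V-R)^+].\tag{3}$$
Combining (2) and (3),
$$\sum_j\varepsilon_{j+1}\,\mathbb E\big[d_j(Z_j-1+\rho_j)\big]\le\Delta .$$
Now $Z_j-1+\rho_j\ge\gamma-(1-\rho_j+\gamma-Z_j)^+$. Also $0\le d_j\le V$, and $V$ is independent of $Z_j$. So
$$\gamma\sum_j\varepsilon_{j+1}\mathbb E[d_j]\ \le\ \Delta+\mathbb E[V]\sum_j\varepsilon_{j+1}\mathbb E\big[(1-\rho_j+\gamma-Z_j)^+\big].$$
Substituting this into (2), and using $1-\rho_j\le1$, finishes the proof. ∎

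### 6.2 Unequal Stakes and Private Values

Let $H=\sum_a s_a^2$ and $s=\max_a s_a$, both over outsiders.

**Corollary 1.** *Let $\gamma>0$ and suppose that $\rho=\beta+mks+2\gamma<1$. With $\varepsilon_j=\rho^{m-j}$, every equilibrium of every market satisfies*
$$\mathbb E[V-\mathrm{Rev}]\ \le\ \Big(\rho^{m-1}+\frac m\gamma\,e^{-\eta\gamma^2/(2H)}\Big)\mathbb E[V]+\frac\Delta\gamma .$$
*In particular, suppose that $\beta=0$, $k=1$, $H\le1/e$, and the seller knows that $\Delta\le\delta\,\mathbb E[V]$. Then she can limit the share of $\mathbb E[V]$ that she loses to*
$$O\Big(\big(H\ln(1/H)/\eta\big)^{(m-1)/2}+\delta^{(m-1)/m}\Big),$$
*with a constant that depends only on $m$.*

**Example 2 (continued).** Two blocks with one proposer each lose a share $O\big(\sqrt{H\ln(1/H)/\eta}+n^{-1/2}\big)$, and the seller need not know $V$. Additional bidders make this auction safer. It differs from the multi-block auction of Fox, Pai and Resnick in that the contract pays the proposers, and the proposers can resell.

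## 7. Discussion

The argument is not confined to sales. Suppose a sender offers the tip $\varepsilon_jB$ to seat $(j,1)$ if it is the first of these seats to include her transaction. Suppose also that all other parties together gain at most $B$ if none does. The proof of Proposition 2 applies with $V=R=W=B$, where $p_j=B$ once the transaction is included and $p_j=0$ before. It bounds her expected tip plus $B$ times the probability of censorship.

### 7.1 The Assumptions in Practice

A round means a fresh draw. On a chain that publishes its schedule ahead, rounds must be spaced further apart than the lookahead. Hiding the schedule from the public is not enough if the future proposer knows it and can come forward. A longer auction also gives the last proposer an option on later price movements. This cost enters through $\Delta$, so the guarantee is weak when such movements are most of what is being sold.

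Absence must be private. If a cartel learns exactly who is absent, perhaps over repeated auctions, then everyone else is an insider. Theorem 1(c) with $\eta=1$ then describes the loss. In the other direction, if some validators refuse every deal even when drawn, concurrency can help, since a larger committee is more likely to contain one.

We take consensus as given. A cartel that can discard other validators' blocks, as in the attacks studied by Jiang, Yeo and Wen (2026), is outside the model.

### 7.2 Future Directions

We have not shown that the terms in $H$ and $\delta$ in Corollary 1 are tight. Our lower bound exhibits one bad market and equilibrium for each contract, so a particular bargaining protocol may be kinder to the seller. It would also be useful to know what remains of the guarantee when proposers cannot resell, or when the next draw can be slightly biased.

## Appendix A. Omitted Proofs

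### A.1 Proof of Lemma 1

An organizer, who is not a validator, may either stay out or commit to the following program.

1. Before round 1 it offers each validator a fee, given below, for control of its key. The validators answer simultaneously.
2. If some insider has not sold, it adopts $\pi^v$. Otherwise it computes $Z$ as if every outsider who has not sold were absent. It adopts $\pi$ if $A$ holds, and $\pi^v$ if not. It publishes the adopted plan $\hat\pi$.
3. When an unsold key is drawn to a seat $\sigma$, it offers to buy that seat. Fix an optimal strategy for the opponent in the game defining $h_\sigma(\hat\pi)$. The price is the best expected payoff that $\sigma$ can get against this strategy, given the announcements so far. Offers are answered before the round's blocks are written.
4. As long as no such offer has been refused, it writes the blocks according to $\hat\pi$. After the first refusal, by seat $\sigma$ say, it plays the opponent's optimal strategy against $\sigma$. It then buys later seats at a price above any payoff the contract can give.

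The organizer keeps the payoffs of the seats it controls, and validators write the blocks of the seats they keep. This game is a liquid market. Consider the profile in which the organizer commits and every validator accepts every offer it is able to answer.

A drawn validator cannot gain by refusing. The earlier blocks were generated from $\hat\pi$ and the announcements, so its other information says nothing more about them. Its best payoff after refusing is therefore the price offered. By the minimax theorem, this price has expectation $h_\sigma(\hat\pi)$ given $\hat\pi$.

A key lands in each seat with probability $1/N$, independently of $\hat\pi$. So a validator who does not sell in advance earns $1/N$ times the expectation of $K(\hat\pi)$, given that it has not sold. For an insider this is $K(\pi^v)/N$. For an outsider $a$ it is
$$\frac1N\,\mathbb E[K(\hat\pi)\mid\omega_a=1]=\frac{\mathbb E[\omega_aK(\hat\pi)]}{\eta N}.$$
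Set each fee equal to this amount. Then selling is optimal, and each outsider receives this amount in expectation whether or not it is absent.

The organizer's expected outlay is thus $\beta K(\pi^v)+\mathbb E[ZK(\hat\pi)]$. Since $\mathbb E[Z]=1-\beta$, this is the right side of (1). Its expected income is the left side, so committing is optimal. ∎

### A.2 Proof of Proposition 1

Fix a contract with loss $L$ and two values $w<v\le\bar V$. For $j=1,\dots,m+1$, let $\pi_j$ follow $\pi^w$ in the rounds before $j$ and play securely at $v$ from round $j$ on. We take $\pi_1=\pi^v$, and $\pi_{m+1}=\pi^w$. Write $U_j=U(\pi_j)$ and $K_j=K(\pi_j)$, at value $v$. Let $c_j$ be the sum of $h_\sigma(\pi^w)$, also at value $v$, over the seats of round $j$. Let $P_j=c_1+\dots+c_j$, with $P_0=0$. Let $x^w$ and $x^v$ be the probabilities of a sale under $\pi^w$ and $\pi^v$.

*Step 1: basic bounds.* Under $\pi_j$, a seat before round $j$ plays securely at $w$. Its expected payoff is nonnegative at value $w$, and hence at $v$. Every other seat earns at least its holdout value. The holdout values of round $i\le j$ sum to $c_i$. Therefore
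$$c_j\le U_j\quad\text{and}\quad K_j\le P_{j-1}+U_j\quad(1\le j\le m),\qquad K_{m+1}=P_m .\tag{4}$$
Lemma 1 with $A$ empty shows that $\pi^v$ is played in some equilibrium. So
$$vx^v-U_1\ge(1-L)v,\qquad c_1\le K_1\le U_1\le Lv.\tag{5}$$

*Step 2: holdout values grow slowly.* We show by induction that
$$c_j\le(Q_j-Q_{j-1})Lv\qquad(2\le j\le m).\tag{6}$$
By (5) and the earlier cases of (6), $P_{j-1}\le Q_{j-1}Lv$. Put $X=U_j-K_1$.

If $\theta_jX\le(1-\theta_j)P_{j-1}$, then
$$c_j\le U_j\le\Big(1+\frac{1-\theta_j}{\theta_j}Q_{j-1}\Big)Lv=(Q_j-Q_{j-1})Lv .$$

Otherwise $X>0$, and we apply Lemma 1 to $\pi_j$ and $A_j$, for which $z\le\mu(1-\theta_j)$. By (4) and $U_1\ge K_1$, the left side of (1) exceeds the right side by at least
$$\mu X-z(X+P_{j-1})\ \ge\ \mu\big(\theta_jX-(1-\theta_j)P_{j-1}\big)>0 .$$
In the resulting equilibrium the seats earn at least $\mu U_j$ in total, so revenue is at most $v-\mu U_j$. Hence $c_j\le U_j\le Lv/\mu\le(Q_j-Q_{j-1})Lv$. This proves (6).

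*Step 3: imitation in every round.* Put $G=1+(1-\beta)(Q_m-1)$. Under $\pi^w$ the seats' expected payoffs at value $w$ are nonnegative, so revenue is at most $wx^w$. Thus $U_{m+1}\ge(v-w)x^w$.

Apply Lemma 1 to $\pi^w$ and the sure event, for which $z=1-\beta$. If (1) holds, some equilibrium at value $v$ has revenue at most $w$, and $L\ge1-w/v$. If it fails, then (4), (5) and (6) give
$$(v-w)x^w\ <\ (1-\beta)P_m+\beta K_1\ \le\ U_1+(1-\beta)(P_m-c_1)\ \le\ U_1+(G-1)Lv.\tag{7}$$

*Step 4: the choice of values.* Let $D\ge2$ be an integer and $\bar V\ge D^D$. Probabilities of sale lie in $[0,1]$. So among $1,D,\dots,D^D$ there are consecutive values $w$ and $v=Dw$ with $x^v\le x^w+1/D$. Either $L\ge1-1/D$, or (5) and (7) give
$$1-L\ \le\ x^v-\frac{U_1}v\ \le\ \Big(1-\frac wv\Big)x^w+\frac2D-\frac{U_1}v\ <\ \frac2D+(G-1)L .$$
In both cases $L\ge(1-2/D)/G$. Letting $D\to\infty$ gives $\Lambda\ge1/G$.

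For the last claim take $v=2w$, and let $L$ be the loss over these two values alone. Steps 1 to 3 use no other value. By (5) at value $w$, we have $x^w\ge1-L$. Either $L\ge1/2$, or (5) and (7) give $(1-L)/2<GL$. In both cases $L\ge1/(3G)$. ∎

### A.3 Proof of Corollary 1

Condition on the draws of rounds $1,\dots,j$. Let $Y=\sum_a s_a\omega_a/\eta$, summed over the outsiders not yet drawn. Then $Z_j\ge Y$ and $\mathbb E[Y]\ge1-\beta-mks=1-\rho+2\gamma$.

The summands are independent and nonnegative, and their second moments total at most $H/\eta$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, every $\lambda>0$ satisfies
$$\mathbb E\big[e^{-\lambda(Y-\mathbb E[Y])}\big]\le e^{\lambda^2H/(2\eta)}.$$
Markov's inequality with $\lambda=\eta\gamma/H$ gives $\mathbb P(Z_j<1-\rho+\gamma)\le e^{-\eta\gamma^2/(2H)}$. The positive part in Proposition 2 is at most $1$ and vanishes off this event. This proves the first bound.

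For the second, take $\gamma=\max\{\sqrt{mH\ln(1/H)/\eta},\ \delta^{1/m}\}$. Then $s\le\sqrt H\le\gamma$, so $\rho\le(m+2)\gamma$. Also $e^{-\eta\gamma^2/(2H)}\le H^{m/2}\le\gamma^m$ and $\delta\le\gamma^m$. Each of the three terms is therefore $O(\gamma^{m-1})\,\mathbb E[V]$. If $\rho\ge1$, then $\gamma\ge1/(m+2)$, and the claim holds for any premium auction because its revenue is nonnegative. ∎

### A.4 Proof of Theorem 1

In a liquid market $\Delta=0$, and the bound on the loss from Proposition 2 does not depend on $\bar V$.

*Part (a).* Proposition 1 with $m=1$ gives $\Lambda\ge1$. A contract that does nothing has loss $1$. For the rest let $m\ge2$.

*Part (c).* In Proposition 1, let every $A_j$ be the sure event and let $\theta_j=\beta$. Then $Q_j=\sum_{i=0}^{j-1}\beta^{-i}$ and the hypotheses hold. Since $1+(1-\beta)(Q_m-1)=\beta^{-(m-1)}$, we get $\Lambda\ge\beta^{m-1}$.

For the upper bound take $\rho_j=\beta+2\gamma$ with $\gamma$ small. As $k=o(N)$, each $Z_j\to1-\beta$ in probability. Proposition 2 gives $\limsup\Lambda\le(\beta+2\gamma)^{m-1}$. Now let $\gamma\to0$.

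*Part (b).* Put $\tau=\sqrt{(1-\eta)\ln N/(\eta N)}$, so that $\tau=N^{-1/2+o(1)}$. We use the following estimate (Feller, 1968, Section VII.6). If $S$ is binomial with parameters $M$ and $\eta\in(0,1)$, and $x\to\infty$ with $x=o(M^{1/6})$, then
$$\mathbb P\big(S\le\eta M-x\sqrt{M\eta(1-\eta)}\big)\sim \frac{e^{-x^2/2}}{x\sqrt{2\pi}} .$$
So if $M/N\to1$ and $Y=S/(\eta M)$, then for every fixed $b>0$,
$$\mathbb P(Y\le1-b\tau)=N^{-b^2/2+o(1)}.\tag{8}$$
Moreover $(1-b\tau-Y)^+\le\tau\mathbf 1\{Y\le1-b\tau\}+\mathbf 1\{Y\le1-(b+1)\tau\}$ and $(b+1)^2\ge b^2+1$. Hence
$$\mathbb E[(1-b\tau-Y)^+]\le\tau N^{-b^2/2+o(1)}.\tag{9}$$
Both estimates apply to $Z$, with $M=N$, and to $Z_j$, with $M=N-jk$. Fix $\xi\in(0,1)$ and let $N$ be large.

For the lower bound, take $\theta_j=(1-\xi)\sqrt{j-1}\,\tau$ and $A_j=\{Z\le1-\theta_j\}$. Since $\theta_j\to0$,
$$Q_j\sim Q_j-Q_{j-1}\sim\frac1{\theta_2\cdots\theta_j}=N^{(j-1)/2+o(1)} .$$
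By (8), $\mathbb P(A_j)=N^{-(1-\xi)^2(j-1)/2+o(1)}$. So $\mathbb P(A_j)(Q_j-Q_{j-1})\to\infty$, and Proposition 1 gives
$$\Lambda\ge\frac1{Q_m}=(1+o(1))(1-\xi)^{m-1}\sqrt{(m-1)!}\,\tau^{m-1}.$$

For the upper bound, take $\rho_j=(1+2\xi)\sqrt j\,\tau$ and $\gamma=\xi\tau$. Then $1-\rho_j+\gamma\le1-(1+\xi)\sqrt j\,\tau$, and $\varepsilon_{j+1}=\varepsilon_1/(\rho_1\cdots\rho_j)=\varepsilon_1N^{j/2+o(1)}$. By (9),
$$\frac{\varepsilon_{j+1}}\gamma\,\mathbb E\big[(1-\rho_j+\gamma-Z_j)^+\big]\le\varepsilon_1N^{\,j/2-(1+\xi)^2j/2+o(1)}=o(\varepsilon_1).$$
Proposition 2 now gives
$$\Lambda\le(1+o(1))\,\varepsilon_1=(1+o(1))(1+2\xi)^{m-1}\sqrt{(m-1)!}\,\tau^{m-1}.$$
Letting $\xi\to0$ in both bounds completes the proof. ∎
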